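# Inertial Methods with Fluctuating Viscous Damping for Global Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial systems with positive viscous and Hessian-driven damping reach a local minimum from almost every initialization when the objective is Morse. They can still be captured by non-global minima and, without the Morse property, by degenerate saddle points. We show that both kinds of traps can be removed by acting on the scalar viscous damping coefficient alone. We let this coefficient fluctuate and change sign, and we add no noise to the position, the velocity or the gradient. For every real analytic objective with mild growth, the values then converge in probability to the *global* minimum, under a schedule that does not depend on the objective. No non-degeneracy, rank or global Lipschitz condition is needed. Moreover, in almost every linear coordinate system, any saddle point, however degenerate, is left in a time polynomial in $1/\varepsilon$ while the energy rises by at most $\varepsilon$. The same results hold for an explicit heavy ball algorithm. The proofs rest on a nonlinear Krylov theorem: at almost every point, the directions generated by the damped dynamics include one that points at a global minimizer. Global convergence fails for $C^\infty$ objectives.

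## 1 Introduction

### 1.1 Problem statement

We are concerned with the global solution of

$$\min_{x\in\mathbb R^d} f(x),\tag{P}$$

under the assumptions

$$f\text{ is real analytic on }\mathbb R^d,\qquad f\text{ is coercive},\qquad \int_{\mathbb R^d}e^{-f}<+\infty .\tag{$\mathrm H_0$}$$

The basic inertial dynamic for (P) is

$$\ddot x(t)+\gamma(t)\dot x(t)+\nabla f(x(t))=0.\tag{IGS}$$

Its versions with explicit and implicit Hessian damping are

$$\ddot x+\gamma(t)\dot x+\beta\nabla^2f(x)\dot x+\nabla f(x)=0,\tag{ISEHD}$$

$$\ddot x+\gamma(t)\dot x+\nabla f(x+\beta\dot x)=0.\tag{ISIHD}$$

Maulen-Soto, Fadili and Ochs [1] proved that bounded trajectories of the last two systems converge to critical points of a definable objective, if $\gamma$ varies between two positive constants and $\beta$ is small enough. If $\gamma$ is constant and $f$ is Morse, the limit is a local minimum for almost every initialization.

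This leaves two kinds of traps. The first is the degenerate saddle point: for $f(x)=x^3+x^4$ and constant coefficients, the origin attracts an open set of initial conditions. The second is the non-global local minimum. In [1], the variation of $\gamma$ is tolerated by the convergence analysis but is not used to avoid traps. We ask how much it can achieve:

*Can the single scalar coefficient $\gamma(t)$ steer almost every trajectory of* (IGS) *out of every trap?*

Simulated annealing achieves this with additive noise in all $d$ directions, which makes the process ergodic. A scalar coefficient is much weaker. Whatever $\gamma$ is, (IGS) preserves every affine subspace to which $\nabla f$ is tangent. If $f$ is radial, every trajectory is planar. Thus a trajectory may see only a negligible part of the space, and no argument based on ergodicity can cover all objectives.

We prove that the answer is nevertheless positive under $(\mathrm H_0)$. The coefficient must be allowed to become negative, since otherwise the energy cannot increase. We use the Inertial System with Fluctuating Damping

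$$\begin{cases}\ddot x(t)+\gamma(t)\dot x(t)+\nabla f(x(t))=0,\\ \dot\gamma(t)=b\,\|\dot x(t)\|^2-d,\end{cases}\tag{ISFD}$$

in which $\gamma$ is redrawn from the standard normal law at random times. The damping increases when the motion is fast and decreases when it is slow. The parameter $b\ge1$ is an inverse temperature.

### 1.2 Contributions

- **Nonlinear Krylov theorem.** We attach to each point $x$ a subspace $\mathcal K_x$, which is the usual Krylov space when $f$ is quadratic. For almost every $x$, the affine space $x+\mathcal K_x$ contains a global minimizer of $f$ (Theorem 3.2). After almost any linear change of variables, $\mathcal K_x=\mathbb R^d$ for almost every $x$ (Proposition 3.3).
- **Global convergence.** For every $f$ satisfying $(\mathrm H_0)$, and one fixed schedule $b\to+\infty$, the values along (ISFD) converge in probability to $\min f$. Handing over to (ISEHD) or (ISIHD) gives convergence to a single global minimizer (Theorem 4.3).
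- **Avoidance of all saddle points in polynomial time.** In almost every linear coordinate system, a saddle point of any order of degeneracy, isolated or not, is left in time $b^{O(1)}$. Meanwhile the energy rises by only $O(\log b/b)$ (Theorem 4.5).
- **Algorithm.** These results hold for an explicit heavy ball scheme with random coefficients and an acceptance test (Theorem 4.8). No Lipschitz constant is required.
- **Sharpness.** Global convergence fails for $C^\infty$ objectives and for $C^2$ semi-algebraic ones, whatever the damping (Proposition 4.9).

The constants and exponents in our estimates depend on $f$, hence on $d$. Since (P) is NP-hard, we make no claim of efficiency in the dimension. The global schedule is about as slow as that of simulated annealing.

### 1.3 Relation to prior work

**Trap avoidance.** Avoidance of *strict* saddle points from almost every initialization follows from stable manifold theorems. See [2] for first-order methods, [1, 3, 4, 5] for inertial ones, and [6] for non-autonomous iterations. Additive perturbations give polynomial escape times [7], and third derivatives allow one to escape some degenerate saddles [8]. Random momentum coefficients are used in [9] to reach stationary points faster. None of these results covers arbitrary degenerate saddles or local minima.

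**Global optimization.** The use of inertia to explore local minima is an old idea [10, 11]. The global convergence theorems we know of concern diffusions with additive noise in every direction, either overdamped [12, 13] or kinetic [14]. We know of no earlier theorem of this kind in which the noise enters only through the damping coefficient.

**Thermostats.** The dynamic itself is not new. Between redraws, (ISFD) is the Nosé–Hoover system [15], which is not ergodic in general [16]. Versions driven by one scalar noise are widely used in molecular dynamics [17, 18, 19]. For one of them, ergodicity is proved in [19] for quadratic potentials under a non-resonance condition. Corollary 4.7 gives ergodicity of our version for every objective satisfying $(\mathrm H_0)$, in almost every coordinate system. The acceptance test of our algorithm follows [20, 21].

**Geometric control.** The product that generates $\mathcal K_x$ is the symmetric product of Lewis and Murray [22], applied to gradient fields. The local step in the proof of Theorem 3.2 is the known fact that a distribution closed under this product is geodesically invariant [23]. Related algebras of functions appear in [24]. Our contribution is the link with global minimizers and its quantitative use for a process that need not be ergodic.

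**Overview.** Table 1 summarizes the comparison.

| Work | Source of randomness | Objective | Conclusion |
|---|---|---|---|
| [1, 3, 5] | initialization | Morse | local minimum |
| [2, 4, 6] | initialization | $C^2$ | no strict saddle |
| [12, 13, 14] | additive noise in $d$ directions | smooth | global minimum |
| [19] | scalar damping | quadratic, non-resonant | ergodicity |
| This paper | initialization and scalar damping | analytic | global minimum |

*Table 1. Comparison with related work. Growth and boundedness conditions are omitted.*

### 1.4 Organization of the paper

Section 2 fixes the notation. Section 3 contains the deterministic part of the argument. Section 4 applies it, first to the continuous-time dynamics and then to the algorithm, and ends with the counterexample.

## 2 Notation and preliminaries

We assume $(\mathrm H_0)$ everywhere except in Proposition 4.9. We normalize $\min f=0$; the methods do not use this value. Let $B_R$ be the closed ball of radius $R$ centered at $0\in\mathbb R^d$. Set $\mathcal S=\operatorname{argmin}f$ and $\mathcal S_\rho=\mathcal S+B_\rho$. The letter $C$ denotes constants that may change from line to line.

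A state is $z=(x,v)\in\mathbb R^{2d}$, and its energy is

$$H(z)=f(x)+\tfrac12\|v\|^2 .$$

Put $Z=\int e^{-H}dz<+\infty$. For $b\ge1$ we have $e^{-b(H-E')}\le e^{-(H-E')}$ on $\{H>E'\}$. Hence, for all real $E,E'$,

$$\int_{\{H>E'\}}e^{b(E-H)}dz\le Ze^{E'}e^{-b(E'-E)}.\tag{1}$$

We identify vector fields with first-order operators. For a smooth function $a$ on $\mathbb R^d$, let

$$T=v\cdot\nabla_x,\qquad Y_a=\nabla a(x)\cdot\nabla_v,\qquad D=v\cdot\nabla_v,\qquad X=T-Y_f .$$

These generate free flight, velocity kicks, velocity dilations and the undamped dynamics. For constant $\gamma$, (IGS) is the flow of $X-\gamma D$.

For a smooth field $Y$, a bounded function $\phi$ and $\psi\in C_c^\infty$, we write $\langle Y\phi,\psi\rangle=-\int\phi\operatorname{div}(\psi Y)\,dz$. The fields $T$ and $Y_a$ are divergence free.

**Lemma 2.1.**

1. If $g\not\equiv0$ is analytic on $\mathbb R^d$ and $R>0$, there are $C,\vartheta>0$ such that $\operatorname{vol}\{x\in B_R:|g(x)|\le\eta\}\le C\eta^\vartheta$ for all $\eta>0$.
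2. Each set $\{f\le c\}$ has finitely many connected components, and $f$ takes finitely many critical values on it.

Both facts are classical. The first follows from the Weierstrass preparation theorem, since a monic polynomial of degree $m$ has modulus at most $\eta$ on a set of length $O(\eta^{1/m})$. The second follows from the finiteness properties of compact semianalytic sets [25].

## 3 Nonlinear Krylov Spaces

### 3.1 Reaching a global minimizer

**Definition 3.1.** Let $a\star a'=\langle\nabla a,\nabla a'\rangle$. Let $\mathcal A$ be the smallest set of functions that contains $f$ and is closed under $\star$. The *Krylov space* at $x$ and the *rank* of $f$ are

$$\mathcal K_x=\operatorname{span}\{\nabla a(x):a\in\mathcal A\},\qquad r(f)=\max_x\dim\mathcal K_x .$$

If $f$ is quadratic with Hessian $A$, then $\mathcal K_x=\operatorname{span}\{A^k\nabla f(x):k\ge0\}$. If $f$ is radial, then $r(f)=1$.

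Write $r=r(f)$. Fix $a_1,\dots,a_r\in\mathcal A$ whose gradients are independent at some point, and set

$$J=\det\,(a_i\star a_j)_{1\le i,j\le r}\ge0 .$$

The function $J$ is analytic and not identically zero, so $\{J>0\}$ is open, dense and of full measure. On this set, the vectors $\nabla a_i(x)$ form a basis of $\mathcal K_x$.

**Theorem 3.2.** Let $x$ satisfy $J(x)>0$. Then:

1. if $x=y+t\nabla f(y)$ for some $y\in\mathbb R^d$ and $t\in\mathbb R$, then $y\in x+\mathcal K_x$;
2. the affine space $x+\mathcal K_x$ contains a global minimizer of $f$.

*Proof.* (1) On $\{J>0\}$ there are analytic functions $c_{ij}^k$ with $\nabla(a_i\star a_j)=\sum_kc_{ij}^k\nabla a_k$.

Suppose first that $J(y)>0$, and write $\nabla f(y)=\sum_i\lambda_i^0\nabla a_i(y)$. For small $|t|$, solve

$$\dot u=\sum_i\lambda_i\nabla a_i(u),\qquad\dot\lambda_k=-\tfrac12\sum_{i,j}c^k_{ij}(u)\lambda_i\lambda_j,\qquad u(0)=y,\quad\lambda(0)=\lambda^0 .$$

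Since $\nabla(a_i\star a_j)=\nabla^2a_i\nabla a_j+\nabla^2a_j\nabla a_i$, we obtain

$$\ddot u=\sum_k\dot\lambda_k\nabla a_k(u)+\tfrac12\sum_{i,j}\lambda_i\lambda_j\nabla(a_i\star a_j)(u)=0 .$$

Thus $u(t)=y+t\nabla f(y)$, and $\nabla f(y)=\dot u(t)\in\mathcal K_{u(t)}$ for small $|t|$.

Now consider the analytic map

$$F(y,t)=\nabla f(y)\wedge\nabla a_1\big(y+t\nabla f(y)\big)\wedge\dots\wedge\nabla a_r\big(y+t\nabla f(y)\big).$$

If $J(y)>0$, it vanishes for small $|t|$, hence for all $t$. By density, it vanishes for all $(y,t)$. When $x=y+t\nabla f(y)$ and $J(x)>0$, this says that $\nabla f(y)\in\mathcal K_x$.

(2) For $t>0$, let $y_t$ be a global minimizer of $f+\frac1{2t}\|\cdot-x\|^2$. Then $x=y_t+t\nabla f(y_t)$, so $y_t\in x+\mathcal K_x$ by (1). Moreover,

$$f(y_t)+\frac{\|y_t-x\|^2}{2t}\le\frac{\operatorname{dist}(x,\mathcal S)^2}{2t}.$$

Therefore $(y_t)$ is bounded and $f(y_t)\to0$ as $t\to+\infty$. Any cluster point lies in $\mathcal S\cap(x+\mathcal K_x)$. ∎

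**Proposition 3.3.** For Lebesgue almost every $A\in\mathbb R^{d\times d}$, we have $r(f\circ A)=d$.

*Proof.* Fix $d$ formal $\star$-expressions and a point $x$. Their Gram determinant at $x$, computed for $f\circ A$, is analytic in $A$. It is therefore enough to find one linear change of variables that gives rank $d$.

Take a regular value $c>f(0)$, and maximize $\det(y_1,\dots,y_d)$ over $y_1,\dots,y_d\in\{f\le c\}$, as in the construction of an Auerbach basis. The maximum is positive. After a linear change of variables, it is attained at the canonical basis $(e_i)$.

Then $e_i$ maximizes the $i$-th coordinate on $\{f\le c\}$. So, near $e_i$, the hypersurface $\{f=c\}$ is a graph

$$x_i=1-\tfrac12\langle N_ix',x'\rangle+O(\|x'\|^3),$$

where $x'$ collects the other coordinates.

The restriction of $\frac12\sum_l\sigma_l^2x_l^2$ to this hypersurface is critical at $e_i$, with Hessian $\operatorname{diag}(\sigma_l^2)_{l\ne i}-\sigma_i^2N_i$. The determinant of this matrix is a nonzero polynomial in $\sigma$. Choose $\sigma_l>0$ so that none of these $d$ determinants vanishes, and rescale the coordinates by $\sigma$. The points $\sigma_ie_i$ are now non-degenerate critical points of $\|\cdot\|^2$ on $\{f=c\}$.

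By the implicit function theorem, for $x$ near $0$ the function $\|\cdot-x\|^2$ has a critical point $y_i(x)$ on $\{f=c\}$ near each $\sigma_ie_i$. The vectors $x-y_i(x)$ are independent, and each is a multiple of $\nabla f(y_i(x))$. Take such an $x$ with $J(x)>0$, where $J$ is computed in the new coordinates. Theorem 3.2(1) gives $\mathcal K_x=\mathbb R^d$. ∎

### 3.2 Almost invariant functions

In Section 4, the density of the process with respect to $e^{-bH}dz$ will be almost constant along $X$ and $D$. We now draw the consequences of this property.

**Definition 3.4.** A measurable function $\phi:\mathbb R^{2d}\to[0,1]$ is *$\delta$-invariant* on a compact set $\mathcal C$ if

$$|\langle X\phi,\psi\rangle|+|\langle D\phi,\psi\rangle|\le\delta\|\psi\|_{C^2}$$

for every smooth $\psi$ supported in $\mathcal C$.

**Lemma 3.5.** For each $R>0$ there are $C,k,\theta>0$ with the following property. Let $\phi$ be $\delta$-invariant on $\mathcal C\subset B_R\times B_R$, and let $\psi$ be smooth and supported in $\mathcal C$. Then:

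1. $|\langle Y\phi,\psi\rangle|\le C\delta\|\psi\|_{C^k}$ for $Y\in\{T,Y_{a_1},\dots,Y_{a_r}\}$;
2. if $r=d$, then $\big\|\int\phi\,\nabla_z\psi\,dz\big\|\le C\delta^\theta\|\psi\|_{C^k}$.

*Proof.* (1) Consider the smooth fields $Y$ that satisfy such an estimate for some $C,k$ depending only on $Y$, $f$ and $R$. They form a Lie algebra, because

$$\langle[Y,Y']\phi,\psi\rangle=\langle Y\phi,\operatorname{div}(\psi Y')\rangle-\langle Y'\phi,\operatorname{div}(\psi Y)\rangle,$$

and the new test functions are again supported in $\mathcal C$.

This Lie algebra contains $X=T-Y_f$ and $[D,X]=T+Y_f$, hence $T$ and $Y_f$. Direct computation gives

$$[Y_a,T]=\nabla a\cdot\nabla_x-(\nabla^2a\,v)\cdot\nabla_v,\qquad[Y_{a'},[Y_a,T]]=-Y_{a\star a'} .$$

So it contains $Y_a$ for every $a\in\mathcal A$.

(2) We may assume $\delta\le1$. On $\{J>0\}$ we have $\partial_{v_i}=\sum_lg_{il}(x)Y_{a_l}$, where each $Jg_{il}$ is analytic on $\mathbb R^d$. For $\eta\in\,]0,1]$, let $\omega(x)=\omega_0(J(x)/\eta)$, where $\omega_0$ is a fixed smooth cutoff equal to $0$ on $[0,1]$ and to $1$ on $[2,+\infty[$. Then

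$$\partial_{v_i}\psi=\sum_lY_{a_l}(\omega g_{il}\psi)+(1-\omega)\partial_{v_i}\psi .$$

By (1) and Lemma 2.1,

$$\Big|\int\phi\,\partial_{v_i}\psi\,dz\Big|\le C\big(\delta\eta^{-k-1}+\eta^\vartheta\big)\|\psi\|_{C^k}.$$

Choosing $\eta=\delta^{1/(2k+2)}$ proves the claim for the $v$-derivatives. For the $x$-derivatives, use $\partial_{x_i}\psi=\partial_{v_i}(T\psi)-T(\partial_{v_i}\psi)$ and increase $k$ by one. ∎

When $r<d$, an invariant function need not be constant. The next result replaces constancy. It shows that $\phi$ cannot have mass on a bounded set without having some near $\mathcal S\times\{0\}$.

**Proposition 3.6.** Let $R\ge1$ satisfy $\mathcal S\subset B_R$. There are $C,q,\theta>0$ such that, if $\phi$ is $\delta$-invariant on $B_{12R}\times B_{12R}$ and $\rho\in\,]0,1]$, then

$$\int_{B_R\times B_R}\phi\,dz\le C\rho^{-2d}\int_{\mathcal S_{4\rho}\times B_{2\rho}}\phi\,dz+C\rho^{-q}\delta^\theta .$$

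*Proof.* We may assume $\delta\le1$. We transport test functions in four moves: slow down, aim at a minimizer, fly to it, and slow down again.

*Slowing down.* Fix a smooth $\zeta$ with $\mathbf 1_{B_1}\le\zeta\le\mathbf 1_{B_2}$. For a smooth $\chi$ supported in $B_{12R}$ and $u\in[\rho,6R]$, put

$$I(\chi,u)=u^{-d}\int\phi(x,v)\,\chi(x)\,\zeta(v/u)\,dz .$$

We have $u\,\partial_uI=\langle D\phi,\,u^{-d}\chi\,\zeta(\cdot/u)\rangle$. Integrating in $u$ gives

$$|I(\chi,u)-I(\chi,\rho)|\le C\delta\rho^{-d-2}\|\chi\|_{C^2}.\tag{2}$$

*Aiming.* Let $\eta\in\,]0,1]$ and $s=\rho\eta/C_0$, where $C_0$ is a large constant. Take a smooth partition of unity $(\chi_l)$ on $\mathbb R^d$, adapted to a grid, with supports of diameter at most $s$ and $\|\chi_l\|_{C^k}\le C_ks^{-k}$. Keep only the indices for which $\operatorname{supp}\chi_l$ contains a point $x_l\in B_R$ with $J(x_l)\ge\eta$. There are at most $Cs^{-d}$ of them. By Lemma 2.1,

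$$\int_{B_R\times B_R}\phi\,dz\le R^d\sum_lI(\chi_l,R)+C\eta^\vartheta.\tag{3}$$

By Theorem 3.2(2), there is a field $\xi_l=\sum_i\lambda_{l,i}\nabla a_i$ with constant coefficients such that $x_l+\xi_l(x_l)\in\mathcal S$. Cramer's rule gives $|\lambda_{l,i}|\le C/\eta$. For $C_0$ large, it follows that

$$x+\xi_l(x)\in\mathcal S_\rho\quad\text{and}\quad\|\xi_l(x)\|\le4R\qquad\text{for }x\in\operatorname{supp}\chi_l .$$

*Flying.* For $t\in[0,1]$, define

$$\psi_l^t(x,v)=\chi_l(x)\,\zeta\Big(\frac{v-t\xi_l(x)}\rho\Big),\qquad\psi_l^{1+t}(x,v)=\psi_l^1(x-tv,v).$$

These functions are supported in $B_{4R}\times B_{6R}$, and their $C^k$ norms are bounded by a constant times a fixed power of $1/s$. They satisfy

$$\partial_t\psi_l^t=-\sum_i\lambda_{l,i}Y_{a_i}\psi_l^t,\qquad\partial_t\psi_l^{1+t}=-T\psi_l^{1+t}.$$

Lemma 3.5(1) therefore gives, for some exponent $q$,

$$\sum_l\Big|\int\phi\,(\psi_l^2-\psi_l^0)\,dz\Big|\le C\delta s^{-q}.$$

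Each $\psi_l^2$ is supported in $\mathcal S_{3\rho}\times B_{6R}$, and $\sum_l\psi_l^2(x,v)\le\sum_l\chi_l(x-v)\le1$. Choose a smooth $\chi_*$ with $\mathbf 1_{\mathcal S_{3\rho}}\le\chi_*\le\mathbf 1_{\mathcal S_{4\rho}}$ and $\|\chi_*\|_{C^2}\le C\rho^{-2}$. Since $\int\phi\,\psi_l^0\,dz=\rho^dI(\chi_l,\rho)$, we obtain

$$\rho^d\sum_lI(\chi_l,\rho)\le(6R)^dI(\chi_*,6R)+C\delta s^{-q}.\tag{4}$$

*Conclusion.* Apply (2) to each $\chi_l$ and to $\chi_*$, and combine with (3) and (4). After increasing $q$,

$$\int_{B_R\times B_R}\phi\,dz\le C\rho^{-d}I(\chi_*,\rho)+C\delta(\rho\eta)^{-q}+C\eta^\vartheta .$$

Finally, $I(\chi_*,\rho)\le\rho^{-d}\int_{\mathcal S_{4\rho}\times B_{2\rho}}\phi\,dz$. Taking $\eta=\delta^{1/(2q)}$ completes the proof. ∎

## 4 Inertial System with Fluctuating Damping

### 4.1 Continuous-time dynamics

Let $\Psi_{h,\gamma}(z)$ be the state $(x(h),\dot x(h))$ reached by (ISFD) from the state $z$ and the initial damping $\gamma$. One *step at inverse temperature $b$* is

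$$z_{k+1}=\Psi_{h_k,\gamma_k}(z_k).$$

Here $\gamma_k$ is standard normal. The duration $h_k$ is $0$ with probability $1/2$ and uniform on $[0,1]$ otherwise. All these scalars are independent of each other and of $z_0$.

The pieces join into a $C^1$ trajectory that solves (IGS) with a piecewise smooth coefficient $\gamma(t)$. Steps of duration zero affect only the indexing. We write the transition kernel as $\mathsf P_b=\frac12(\mathrm{Id}+\mathsf Q_b)$, where $\mathsf Q_b$ corresponds to $h$ uniform on $[0,1]$.

The analysis uses only the following two properties.

**Lemma 4.1.** Solutions of (ISFD) are global. Moreover:

1. $\mathsf Q_b$ preserves the measure $e^{-bH}dz$;
2. for every ball $\mathcal B\subset\mathbb R^{2d}$ there is $C\ge1$, independent of $b$, such that for $|\gamma|\le1$ and $0\le h\le1/(Cb)$,
$$\|\Psi_{h,\gamma}-\mathrm{id}-h(X-\gamma D)\|_{C^1(\mathcal B)}\le Cbh^2,$$
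and, for $z\in\mathcal B$,
$$\mathsf Q_b(z,\cdot)\ge\frac1C\int_0^{1/(Cb)}\!\!\int_{-1}^1\delta_{\Psi_{h,\gamma}(z)}\,d\gamma\,dh .$$

*Proof.* Let $V$ be the vector field of (ISFD) in the variables $(x,v,\gamma)$, and let $\mathcal H=bH+\gamma^2/2$. Then

$$V\mathcal H=-d\gamma=\operatorname{div}V .$$

Since $|V\mathcal H|\le d\sqrt{2\mathcal H}$ and $\mathcal H$ is coercive, the flow is complete. Also $\operatorname{div}(e^{-\mathcal H}V)=0$, so the flow preserves $e^{-bH}e^{-\gamma^2/2}dz\,d\gamma$. This gives (1).

On bounded sets, $\|V\|_{C^1}=O(b)$. So the flow and its first derivatives stay bounded up to time $1/(Cb)$. It follows that $z(t)=z+O(t)$ and $\gamma(t)=\gamma+O(bt)$ in $C^1(\mathcal B)$. Inserting these into $\dot z=(X-\gamma(t)D)(z)$ gives the expansion in (2). The last inequality holds because the density of $(h,\gamma)$ is bounded below on $[0,1]\times[-1,1]$. ∎

**Lemma 4.2.** For each $\bar E$ there is $C$ with the following property. Let $b\ge1$, $n\ge1$ and $E\le\bar E$. Let $\nu$ be a measure of mass at most $1$ with $\nu\le e^{b(E-H)}dz$. Then

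$$\nu\mathsf P_b^n=\phi\,e^{b(E-H)}dz,\qquad0\le\phi\le1,$$

and $\phi$ is $Cbn^{-1/10}$-invariant on $\{H\le E\}$.

*Proof.* Put $m=e^{b(E-H)}dz$, and let $U$ be the action of $\mathsf Q_b$ on densities with respect to $m$. By Lemma 4.1(1), $U$ is a contraction of $L^2(m)$ and preserves the set of functions with values in $[0,1]$.

The density $\phi_0$ of $\nu$ satisfies $\int\phi_0^2\,dm\le\int\phi_0\,dm\le1$. Since $\phi=2^{-n}(\mathrm{Id}+U)^n\phi_0$,

$$\|(\mathrm{Id}-U)\phi\|_{L^2(m)}\le2^{-n}\sum_{k}\left|\binom nk-\binom n{k-1}\right|=2^{1-n}\binom n{\lfloor n/2\rfloor}\le\frac2{\sqrt n}.$$

By invariance of $m$, it follows that

$$\iint\big(\phi(z')-\phi(z)\big)^2\,\mathsf Q_b(z,dz')\,m(dz)=2\langle\phi,(\mathrm{Id}-U)\phi\rangle_{L^2(m)}\le\frac4{\sqrt n}.\tag{5}$$

Let $h_0=n^{-1/10}$. We may assume that $bh_0$ is smaller than any given constant, since otherwise the claim follows from $0\le\phi\le1$.

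Apply Lemma 4.1(2) on a ball containing a neighborhood of $\{H\le\bar E\}$, and note that $m\ge dz$ on $\{H\le E\}$. By (5), there are $h\in[h_0,2h_0]$ and $\gamma\in[\frac12,1]$ such that $\Psi=\Psi_{h,\gamma}$ satisfies

$$\int_{\{H\le E\}}|\phi\circ\Psi-\phi|^2dz\le\frac C{h_0\sqrt n}.$$

Put $Y=X-\gamma D$. On the chosen ball, $\Psi$ is a diffeomorphism onto its image. Its inverse is $\mathrm{id}-hY+O(bh^2)$, with Jacobian determinant $1-h\operatorname{div}Y+O(bh^2)$. For $\psi$ supported in $\{H\le E\}$, a change of variables then gives

$$\int(\phi\circ\Psi-\phi)\,\psi\,dz=h\langle Y\phi,\psi\rangle+O\big(bh^2\|\psi\|_{C^2}\big).$$

By the Cauchy–Schwarz inequality,

$$|\langle(X-\gamma D)\phi,\psi\rangle|\le C\big(bh_0+h_0^{-3/2}n^{-1/4}\big)\|\psi\|_{C^2}\le Cbn^{-1/10}\|\psi\|_{C^2}.$$

The same argument gives this bound for some $\gamma\in[-1,-\frac12]$. Linear combinations of the two bounds control $X\phi$ and $D\phi$. ∎

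#### 4.1.1 Global convergence

We run the dynamics in stages $j=1,2,\dots$. Stage $j$ consists of $n_j$ steps at inverse temperature $b_j$, where

$$b_j=2^j,\qquad 2^{-j}\log n_j\to+\infty.\tag{6}$$

For instance, $n_j=\lceil e^{j2^j}\rceil$ is admissible for every $f$. Let $z^j=(x^j,v^j)$ be the state at the end of stage $j$, with $z^0=z_0$.

**Theorem 4.3.** Assume $(\mathrm H_0)$ and (6), and let $z_0$ have any absolutely continuous law. Then the following holds.

1. Almost surely, for all sufficiently large $j$,
$$f(x^j)-\min f+\tfrac12\|v^j\|^2\le d\,j\,2^{-j}.$$
2. Along the whole sequence of steps, $f(x_k)\to\min f$, $\operatorname{dist}(x_k,\mathcal S)\to0$ and $v_k\to0$ in probability.
3. Consider (ISEHD) or (ISIHD) with $\gamma\in C^1$, $0<\gamma_-\le\gamma\le\gamma_+$ and $0<\beta<2\gamma_-/\gamma_+^2$. Almost surely, for all sufficiently large $j$, its solution starting from $z^j$ converges to a global minimizer of $f$.

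*Proof.* (1) Fix $p\in\,]0,1[$. By the law of a state *on* an event, we mean the sub-probability measure obtained by restricting to that event.

*Step 1: the energy stays bounded.* Let $p_0$ be the density of $z^0$. Choose $E_0$ so large that

$$G_0=\{p_0(z^0)\le e^{b_1(E_0-H(z^0))}\}$$

has probability at least $1-p$. For a constant $A>0$, set

$$E_j=E_{j-1}+Aj2^{-j},\qquad G_j=G_{j-1}\cap\{H(z^j)\le E_j\}.$$

Note that $E_j\le E_0+2A$ and $E_j\le E_0+Aj/2$.

We claim that the law of $z^j$ on $G_j$ is at most $e^{b_{j+1}(E_j-H)}dz$. This holds for $j=0$. If it holds for $j-1$, Lemma 4.1(1) shows that the law of $z^j$ on $G_{j-1}$ is at most $e^{b_j(E_{j-1}-H)}dz$. On $\{H\le E_j\}$ this density is at most $e^{b_{j+1}(E_j-H)}$, which proves the claim.

By (1),

$$\mathbb P(G_{j-1}\setminus G_j)\le Ze^{E_j-Aj}\le Ze^{E_0-Aj/2}.$$

So $G=\bigcap_jG_j$ has probability at least $1-2p$ when $A$ is large.

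*Step 2: concentration at each stage.* Choose $R\ge1$ and then $E\ge E_0+2A$ such that

$$\mathcal S\subset B_R,\qquad\{H\le E_0+2A\}\subset B_R\times B_R,\qquad B_{12R}\times B_{12R}\subset\{H\le E\}.$$

Write $b=b_j$ and $n=n_j$. By Step 1 and Lemma 4.2, the law of $z^j$ on $G_{j-1}$ is $\phi\,e^{b(E-H)}dz$, where $\phi$ is $Cbn^{-1/10}$-invariant on $\{H\le E\}$.

Take $\rho=b^{-1/2}$. Since $f$ and $\nabla f$ vanish on $\mathcal S$, we have $H\le C/b$ on $\mathcal S_{4\rho}\times B_{2\rho}$. The total mass is at most $1$, so

$$\int_{\mathcal S_{4\rho}\times B_{2\rho}}\phi\,dz\le Ce^{-bE}.$$

Proposition 3.6 now gives, for every $s\ge0$ and some fixed exponents $q',\theta'>0$,

$$\mathbb P\big(G_j\cap\{H(z^j)\ge s\}\big)\le e^{b(E-s)}\int_{B_R\times B_R}\phi\,dz\le Ce^{-bs}\big(b^d+b^{q'}e^{bE}n^{-\theta'}\big).$$

By (6), the second term in the parentheses tends to $0$ as $j\to+\infty$. With $s=dj2^{-j}$, the probability is therefore $O((2/e)^{dj})$. The Borel–Cantelli lemma gives the claim almost surely on $G$, and $p$ is arbitrary.

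(2) By (1), we can choose $j_0$ so that all the events

$$G_j'=G_{j_0}\cap\{H(z^i)\le di2^{-i}\ \text{ for }j_0<i\le j\},\qquad j\ge j_0,$$

have probability at least $1-3p$.

On $\{H\le dj2^{-j}\}$ we have $e^{-b_jH}\le e^{dj}e^{-b_{j+1}H}$. By induction, the law of $z^j$ on $G_j'$ is at most $e^{w_j-b_{j+1}H}dz$, where $w_j=w_{j-1}+dj=O(j^2)$.

This bound persists throughout stage $j+1$. By (1) of Section 2, every step $k$ of that stage satisfies

$$\mathbb P(H(z_k)>\varepsilon)\le3p+Ze^{\varepsilon+w_j-b_{j+1}\varepsilon}.$$

Hence $H(z_k)\to0$ in probability. Coercivity gives the statement on distances.

(3) Under these conditions, it is proved in [1, Sections 3.1.1 and 4.1.1] that

$$f(x)+\tfrac12\|\dot x+\beta\nabla f(x)\|^2\qquad\text{and}\qquad f(x+\beta\dot x)+\tfrac12\|\dot x\|^2$$

are non-increasing along (ISEHD) and (ISIHD), respectively. It is also proved there that, for a definable $C^2$ objective bounded from below, bounded trajectories converge to a critical point with $\dot x\to0$.

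Here the trajectories are bounded by coercivity. On any ball, $f$ coincides with such an objective, definable in $\mathbb R_{\mathrm{an}}$. So the solution starting from $z^j$ converges to a critical point whose value is at most the initial value of the Lyapunov function. By the first assertion, this initial value tends to $0$ almost surely. By Lemma 2.1, $0$ is an isolated critical value. ∎

**Remark 4.4.** Taking a Gaussian initial law shows that assertions (1) and (3) hold for Lebesgue almost every initial condition. By Fubini's theorem, one may also fix the sequence $(h_k,\gamma_k)$ once and for all. Almost every choice gives a deterministic dynamic that satisfies (1) and (3) from almost every initial condition, simultaneously for all polynomials with rational coefficients that satisfy $(\mathrm H_0)$.

With $n_j=\lceil e^{j2^j}\rceil$, the bound in (1) is $O((\log\log N)^2/\log N)$, where $N$ is the number of steps performed.

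#### 4.1.2 Trap avoidance

The length of the stages in (6) pays for crossing barriers. We now show that saddle points cost only polynomial time and an arbitrarily small amount of energy.

For $c\in\mathbb R$, let $\mathcal M_c$ be the union of the connected components of $\{f\le c\}$ on which $f\equiv c$. By Lemma 2.1, this set is compact, possibly empty, and consists of local minimizers.

**Theorem 4.5.** Assume $(\mathrm H_0)$ and $r(f)=d$. Let $c>\min f$, let $\mathcal N$ be a neighborhood of $\mathcal M_c$, and let $q\ge0$. There is $\kappa>0$ such that the following holds for all sufficiently large $b$.

Suppose that $z_0$ has a density bounded by $b^qe^{b(c-H)}$, and run $n=\lceil b^\kappa\rceil$ steps at inverse temperature $b$. Then, with probability at least $1-1/b$:

1. $H(z_k)\le c+2\kappa\,(\log b)/b$ for all $k\le n$;
2. either $H(z_n)<c$ or $x_n\in\mathcal N$.

**Remark 4.6.** By Proposition 3.3, the rank condition holds for every $f$ once the method is run in a random linear coordinate system, drawn at the start.

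Let $\bar x$ be any critical point that is not a local minimizer, and take $c=f(\bar x)$. Then $\bar x\notin\mathcal M_c$. The uniform law on the ball of radius $b^{-1/2}$ around $(\bar x,0)$ is admissible with $q=d+1$. The theorem says that the process falls below the level of $\bar x$, or ends near genuine local minimizers. Once $H<c$, any non-negative damping in (IGS) keeps it below that level forever.

*Proof of Theorem 4.5.* Put $\ell=(\log b)/b$.

(1) The bound on the density persists at every step. By the tail bound (1) of Section 2, for each fixed $u>0$ and all large $b$,

$$\mathbb P\big(H(z_k)>c+(q+u)\ell\big)\le Cb^{-u}.\tag{7}$$

Take $u=\kappa+2$ and sum over $k\le n$. If $\kappa\ge q+2$, the first assertion fails with probability $O(b^{-2})$.

(2) Set

$$E'=c+(q+2)\ell,\qquad E=c+(q+3)\ell,\qquad\Sigma=\{H\le E',\ x\notin\mathcal N\}.$$

By (7), $\mathbb P(H(z_n)>E')=O(b^{-2})$. By Lemma 4.2, the law of $z_n$ is $\phi\,e^{b(E-H)}dz$, where $\phi$ is $\delta$-invariant on $\{H\le E\}$ with $\delta=Cb^{1-\kappa/10}$. It remains to bound

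$$\mathbb P(z_n\in\Sigma,\ H(z_n)\ge c)\le b^{q+3}\int_\Sigma\phi\,dz.\tag{8}$$

*Step 1: each point of $\Sigma$ is connected to a deep point.* Let $c'$ be the largest critical value smaller than $c$. For large $b$, there is no critical value in $]c,E']$.

Let $\Omega$ be a component of $\{f\le E'\}$, and let $y$ minimize $f$ on $\Omega$. There are finitely many components, so $y$ is a local minimizer of $f$. Thus $f(y)\le c'$ or $f(y)=c$. In the second case, $y\in\mathcal M_c$.

As $E'\downarrow c$, the component of $\{f\le E'\}$ containing a given component of $\mathcal M_c$ decreases to it, because a decreasing intersection of compact connected sets is connected. So in the second case $\Omega\subset\mathcal N$ for large $b$.

Consequently, each $z\in\Sigma$ lies in the same component of $\{H\le E'\}$ as some point $(y,0)$ with $f(y)\le c'$. Cover this component by $O(b^{2d})$ closed grid cubes of diameter $1/b$ that meet it. We obtain a polygonal path from $z$ to $(y,0)$, of length $O(b^{2d})$, that stays within distance $1/b$ of $\{H\le E'\}$.

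*Step 2: propagation along the path.* Let $\zeta\ge0$ be smooth on $\mathbb R^{2d}$, equal to $1$ on the unit ball and supported in the ball of radius $2$. Define

$$\bar\phi(z)=\int\phi(z')\,\zeta\big(b(z'-z)\big)\,dz' .$$

Along the path, the test function is supported in $\{H\le E'+C/b\}$, which is contained in $\{H\le E\}$ for large $b$. Lemma 3.5(2) gives $\|\nabla\bar\phi\|\le Cb^k\delta^\theta$ there.

At the endpoint, the bound on the total mass gives $\bar\phi(y,0)\le Ce^{-b(c-c')}$. Hence

$$\sup_\Sigma\bar\phi\le Cb^{2d+k}\delta^\theta+Ce^{-b(c-c')}.$$

Cover $\Sigma$ by $O(b^{2d})$ balls of radius $1/b$ centered in $\Sigma$. The right-hand side of (8) is then at most

$$Cb^{q+3+2d}\big(b^{2d+k+\theta(1-\kappa/10)}+e^{-b(c-c')}\big).$$

The exponents $k$ and $\theta$ do not depend on $\kappa$, so this is $O(b^{-2})$ for $\kappa$ large. The total failure probability is $O(b^{-2})$, which is below $1/b$ for large $b$. ∎

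**Corollary 4.7.** Assume $(\mathrm H_0)$ and $r(f)=d$. For every $b\ge1$, the Gibbs probability measure proportional to $e^{-bH}dz$ is ergodic for $\mathsf P_b$.

*Proof.* Let $W$ be an invariant set and fix $E$. For small $\varepsilon>0$, Lemma 4.2 applies to the invariant measure $\varepsilon\mathbf 1_We^{b(E-H)}dz$, with $\phi=\varepsilon\mathbf 1_W$ for every $n$. Let $n\to+\infty$ and use Lemma 3.5(2). The distributional gradient of $\mathbf 1_W$ vanishes on $\{H<E\}$. Since $E$ is arbitrary, $\mathbf 1_W$ is constant almost everywhere. ∎

### 4.2 Algorithmic scheme

We discretize (IGS) by a symmetric heavy ball step. An acceptance test replaces the feedback equation for $\gamma$.

At iteration $k$, draw $h_k$ as before and, independently, $\gamma_k$ uniformly in $[-1,1]$. Put $\alpha_k=e^{-\gamma_kh_k/2}$ and compute

$$\begin{cases}w_k=\alpha_kv_k-\frac{h_k}2\nabla f(x_k),\\[2pt] x_k^+=x_k+h_kw_k,\\[2pt] v_k^+=\alpha_k\big(w_k-\frac{h_k}2\nabla f(x_k^+)\big).\end{cases}\tag{ISFD-Disc}$$

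Set $z_{k+1}=z_k^+=(x_k^+,v_k^+)$ with probability

$$\min\big\{1,\ \alpha_k^{2d}\,e^{-b(H(z_k^+)-H(z_k))}\big\},$$

and set $z_{k+1}=(x_k,-v_k)$ otherwise.

Each iteration needs at most one new gradient and one new function value. All random draws are scalar, and the iterates stay in $x_0$ plus the span of $v_0$ and the computed gradients.

**Theorem 4.8.** Theorems 4.3 and 4.5 and Corollary 4.7 hold, under the same hypotheses, for the iterates of (ISFD-Disc).

*Proof.* Their proofs use the dynamics only through the two properties in Lemma 4.1. We check these with $\Psi_{h,\gamma}(z)=z^+$.

(1) Fix $h$, and let $F(x,v)=(x,-v)$. The map $\Psi_{h,\gamma}$ is composed of three shears and two velocity dilations, so its Jacobian determinant is $\alpha^{2d}$. Substitution shows that $F\Psi_{h,-\gamma}F=\Psi_{h,\gamma}^{-1}$. Hence

$$\iota(z,\gamma)=(F\Psi_{h,\gamma}(z),-\gamma)$$

is an involution. It preserves the measure

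$$\min\big\{e^{-bH(z)},\ \alpha^{2d}e^{-bH(\Psi_{h,\gamma}(z))}\big\}\,dz\,d\gamma,$$

which is the accepted part of $e^{-bH}dz\,d\gamma$.

Applying $\iota$ upon acceptance, and the identity otherwise, therefore preserves $e^{-bH}dz\,d\gamma$. One iteration is this operation followed by $F$, which preserves both $H$ and volume.

(2) On a ball, $\Psi_{h,\gamma}=\mathrm{id}+h(X-\gamma D)+O(h^2)$ in $C^1$. The acceptance probability is at least $e^{-Cbh}$, which is bounded below for $h\le1/b$. ∎

### 4.3 Sharpness of the analyticity assumption

In Theorem 3.2, analyticity carries a local identity along an entire line. Neither smoothness nor definability can replace it.

**Proposition 4.9.** There is a coercive $f\in C^\infty(\mathbb R^3)$, with $\int e^{-f}<+\infty$, that has the following properties.

1. The origin is a critical point and not a local minimizer.
2. From a non-empty open set of initial conditions, $f(x(t))\ge f(0)>\min f$ for all $t$, for every damping $\gamma(\cdot)$ in (IGS). The same holds for every run of (ISFD-Disc).

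There is also a $C^2$ semi-algebraic function with these properties.

*Proof.* Let $\omega\ge0$ be smooth on the unit sphere, supported in a small closed cap around $e_3$, with $\omega(e_3)>0$. Set $f(0)=0$ and

$$f(x)=e^{-1/\|x\|^2}\big(\|x\|^2-\omega(x/\|x\|)\big).$$

Then $\nabla f(0)=0$ and $f(te_3)<0$ for small $t>0$.

The pairs $(x_0,v_0)$ that span a plane disjoint from the cap form a non-empty open set. On such a plane, $f\ge0$ and $\nabla f$ is radial. So the plane is invariant under both the dynamics and the algorithm.

For the last claim, take $\omega$ semi-algebraic of class $C^2$, and replace $e^{-1/\|x\|^2}$ by $\|x\|^4$. ∎

## 5 Conclusion and Perspectives

The results can be summarized as follows.

- For analytic objectives, a fluctuating scalar damping leads from almost every initialization to the global minimum. This holds even when symmetries prevent ergodicity.
- In generic coordinates, no Morse or strict saddle assumption is needed for trap avoidance. Every saddle point is left in a time polynomial in the inverse temperature.
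- The Hessian-damped systems of [1] complete the method, by turning a state of low energy into a trajectory that converges to one global minimizer.

Three questions remain open.

- Does Theorem 4.5 hold without the condition $r(f)=d$?
- Is the fastest admissible schedule governed by the same critical depth as for additive noise [13]?
- Can a damping $\gamma(t)$ prescribed in advance, with no feedback from the state, give global convergence for all analytic objectives?
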